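# Bicriteria Operator Norm Low Rank Approximation Inside Nested Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a matrix $B\in\mathbb R^{n\times n}$ and a hierarchy of index clusters of depth $L$, we study approximation by matrices with nested bases of rank $k$:

$$\mathrm{OPT}:=\min_{\operatorname{hrank}(H)\le k}\|B-H\|_2 .$$

This covers hierarchically semiseparable matrices, fast multipole ($\mathcal H^2$) matrices, and model reduction of time-varying linear systems. The usual compression by truncated SVDs can lose a factor of order $\sqrt n$.

We give deterministic algorithms whose number of real arithmetic operations and eigendecompositions is polynomial in $n$, $L$, $1/\epsilon$ and the logarithm of a condition number. On balanced hierarchies with boundedly many children and neighbors per cluster, we obtain error $(1+\epsilon)\mathrm{OPT}$ with $O(nk/\epsilon^2)$ parameters, against $O(nk)$ for the optimum. On any hierarchy, with output rank $r\ge k$, we obtain the factor

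$$1+O(\log(L+2))\sqrt{\frac{k}{r+1-k}} .$$

For time-varying systems, $O((k/\epsilon)^4)$ states give error $(1+\epsilon)\mathrm{OPT}$ on every finite horizon. Some extra rank is needed in general: for $r=k=2$ and $L=1$ there is no approximation scheme unless P = NP.

## 1. Introduction

A large kernel matrix may be far from low rank even though its blocks between separated groups of points are close to low rank. The fast multipole method (Greengard and Rokhlin, 1987) and its algebraic relatives use this by giving every cluster of points a small basis, chosen inside the span of the bases of its children. Each such choice is an instance of

$$\min_{\operatorname{rank}(X)\le k}\|AX-B\|_2, \tag{1}$$

the problem studied by Gupta, Kacham and Woodruff. They distinguish two tasks:

(a) choosing a good subspace, the column span of $A$;

(b) finding a good low rank approximation inside it.

They give a fast algorithm for (b). In a hierarchy the tasks cannot be separated, because the answer to (b) at one level is the subspace for the next. The same happens in control theory, one of their motivations, where the next state of a reduced model must be a function of its present state and the new input. In this paper we solve the two tasks together, at all levels.

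A *hierarchy* of depth $L$ is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_L=\{[n]\}$, each refining the next. Members of $\mathcal P_h$ are *clusters of height $h$*, and they form a tree. A set that appears at several heights counts as several clusters. Each $\mathcal P_h$ carries a reflexive, symmetric *neighbor* relation, and parents of neighbors must be neighbors.

The *far field* $F_t$ of a cluster $t$ is the union of the clusters of the same height that are not its neighbors. Thus $F_t\subseteq F_c$ when $c$ is a child of $t$. The *hierarchical rank* is

$$\operatorname{hrank}(H):=\max_t\ \max\{\operatorname{rank}H[t,F_t],\ \operatorname{rank}H[F_t,t]\}.$$

If each cluster is its own only neighbor, this defines hierarchically semiseparable (HSS) matrices (Xia et al., 2010). If neighbors are adjacent boxes in space, it defines the $\mathcal H^2$ matrices of the multipole method (Börm, 2010). We want to compete with

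$$\mathrm{OPT}:=\min_{\operatorname{hrank}(H)\le k}\|B-H\|_2. \tag{2}$$

The standard algorithm works upward from the leaves and keeps the top singular vectors of each far field block. For HSS matrices in the Frobenius norm, it is within a factor $\sqrt{2L}$ of optimal (Amsel et al., 2025). In the operator norm it can be much worse, even when it may use rank $r$ against an optimum of rank $1$.

For example, take a binary HSS hierarchy with $m$ leaves of size $r+1$, and let

$$B=ue_1^\top+2S.$$

Here $u$ is the indicator of the first coordinates of the leaves. The matrix $S$ exchanges the last $r$ coordinates of each leaf with those of its sibling and is zero elsewhere. Since $ue_1^\top$ has rank one, $\mathrm{OPT}\le2$ for $k=1$.

In every leaf but the first, the rows of $B[t,F_t]$ are orthogonal with norms $1,2,\dots,2$. The top $r$ singular vectors therefore miss the first coordinate. Any $H$ with these leaf bases misses $m-1$ ones in the first column of $B$, so

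$$\|B-H\|_2\ge\sqrt{m-1}=\Omega\big(\sqrt{n/r}\big)\cdot\mathrm{OPT}.$$

Every leaf made a locally optimal choice, but all the errors fell in the same direction. The subspaces have to be chosen jointly, and the loss must not compound from level to level.

## 2. Related work

Write $\Pi_{\mathcal A}$ for the orthogonal projection onto a subspace $\mathcal A$. The value of (1) is known exactly.

**Theorem 2.1** (Sou and Rantzer (2012); see Kacham and Woodruff (2021), Corollary 5). *If $\mathcal A$ is the column span of $A$, the minimum in (1) is $\max\{\|(I-\Pi_{\mathcal A})B\|_2,\ \sigma_{k+1}(B)\}$.*

Gupta, Kacham and Woodruff solve (1) up to additive error by sketching. Kacham and Woodruff (2021) obtain relative error by Krylov methods. For us, the important feature is that the value is a maximum and not a sum, so the theorem can be applied repeatedly without adding up errors. We use it in the following semidefinite form.

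**Lemma 2.2.** *Let $S\succeq0$, let $\mathcal A$ be a subspace, and let $\beta>0$. If $S-\beta\Pi_{\mathcal A}$ has at most $r$ negative eigenvalues, we can compute $\mathcal U\subseteq\mathcal A$ with $\dim\mathcal U\le r$ and $\beta(\Pi_{\mathcal A}-\Pi_{\mathcal U})\preceq S$.*

*Proof.* Write $S=\begin{bmatrix}S_a&S_b\\S_b^\top&S_c\end{bmatrix}$ on $\mathcal A\oplus\mathcal A^\perp$, and let $C=S_a-S_bS_c^+S_b^\top$. Since $S\succeq0$, we have $0\preceq C\oplus0\preceq S$, and $S-\beta\Pi_{\mathcal A}$ is congruent to $(C-\beta I)\oplus S_c$. So $C$ has at most $r$ eigenvalues below $\beta$. Let $\mathcal U$ be the span of their eigenvectors. Then $\beta(\Pi_{\mathcal A}-\Pi_{\mathcal U})\preceq C\oplus0\preceq S$. □

For $B$ of full row rank, taking $S=(BB^\top)^{-1}-\beta(I-\Pi_{\mathcal A})$ recovers the upper bound in Theorem 2.1.

For HSS matrices, Kressner et al. (2019, Theorem 4.7) bound the operator norm error by $O(\sqrt n)$ times the truncation tolerance of the blocks. Börm (2010) gives tolerance-based bounds for $\mathcal H^2$ matrices. Comparisons with the best approximation of a given rank were proved in the Frobenius norm by Amsel et al. (2025), and for butterfly matrices by Persson et al. (2026). We know of no published $(1+\epsilon)$ guarantee for (2) at comparable storage.

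For time-varying systems, approximation in the Hankel norm is solved exactly (Dewilde and van der Veen, 1998). Passing to the operator norm by triangular truncation costs a factor logarithmic in the horizon. Balanced truncation has error bounds in terms of the discarded singular values (Sandberg and Rantzer, 2004), and these do not give a factor $1+\epsilon$. The exact time-invariant problem was recently shown to be NP-hard (arXiv:2612.46146).

In Section 3 we give a semidefinite relaxation of (2), and in Section 4 we round it with one use of Lemma 2.2 per cluster and side. Our main result is Theorem 4.3. For $L=O(\log n)$ it gives the following.

| Output | Approximation factor |
|---|---|
| rank $k$ | $O(\sqrt k\,\log\log n)$ |
| rank $2k$ | $O(\log\log n)$ |
| rank $O(k(\log\log n)^2/\epsilon^2)$ | $1+\epsilon$ |
| $O(nk/\epsilon^2)$ parameters, on the balanced hierarchies of Corollary 4.4 | $1+\epsilon$ |

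Section 5 removes the dependence on the horizon for time-varying systems, and Section 6 proves the hardness result. Our algorithms solve large semidefinite programs, and we make no claim that they are fast in practice.

Several ingredients are borrowed. Relaxing projections to matrices of bounded trace is standard (Overton and Womersley, 1992), and thresholding them is a matrix version of the filtering of Lin and Vitter (1992). Lossless step-by-step extension along a chain is familiar from the distance formula of Arveson (1975). The logarithmic bound for triangular truncation is due to Kwapień and Pełczyński (1970). Ranks that grow toward the root were used by Sauter (2000).

## 3. Semidefinite Relaxation

We allow each cluster its own integer budgets $k_t,k'_t\ge0$. From now on, OPT is the minimum of $\|B-H\|_2$ subject to

$$\operatorname{rank}H[t,F_t]\le k_t,\qquad\operatorname{rank}H[F_t,t]\le k'_t\qquad\text{for all }t.$$

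Let $\sigma$ be the largest of the numbers $\sigma_{k_t+1}(B[t,F_t])$ and $\sigma_{k'_t+1}(B[F_t,t])$. Then $\sigma\le\mathrm{OPT}\le\|B\|_2$. If $\sigma=0$ we return $B$. Otherwise put $\kappa=\|B\|_2/\sigma$. *Polynomial time* means $\operatorname{poly}(n,L,1/\epsilon,\log\kappa)$ real arithmetic operations and exact symmetric eigendecompositions.

For $J\subseteq[n]$, let $I_J$ be the projection onto the coordinate subspace $\mathbb R^J$. We write $s\le t$ if $s$ is $t$ or a descendant of $t$.

A *nested family* consists of subspaces $\mathcal U_t\subseteq\mathcal A_t$ with $\mathcal U_{\rm root}=0$. Here $\mathcal A_t=\mathbb R^t$ for a leaf, and otherwise $\mathcal A_t=\bigoplus_c\mathcal U_c$ over the children $c$ of $t$. The directions discarded at $t$ have projection

$$W_t:=\Pi_{\mathcal A_t}-\Pi_{\mathcal U_t}.$$

Telescoping gives $\sum_{s\le t}W_s=I_t-\Pi_{\mathcal U_t}$. In particular, the $W_t$ sum to $I$ and are mutually orthogonal.

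We say that $H$ *fits* the family if

$$W_tHI_{F_t}=0\quad\text{for all }t. \tag{3}$$

Since $F_t\subseteq F_s$ for $s\le t$, this implies $(I_t-\Pi_{\mathcal U_t})HI_{F_t}=0$. The columns of $H[t,F_t]$ then lie in $\mathcal U_t$, so $\operatorname{rank}H[t,F_t]\le\dim\mathcal U_t$.

Condition (3) is bilinear in the subspaces and the error $E=B-H$. To linearize it, we take as our variable the Gram matrix of $(I_t-\Pi_{\mathcal U_t})[\,I\ \ E\,]$. Define

$$\mathcal K_t:=\{(y,0):y\in\mathbb R^{[n]\setminus t}\}+\{(Bx,-x):x\in\mathbb R^{F_t}\}\subseteq\mathbb R^{2n}.$$

A *certificate* for $(B,E,\tau)$ with budgets $k_t$ is a family of symmetric $2n\times2n$ matrices $M_t$, with upper left $n\times n$ blocks $Q_t$, such that

$$M_t\succeq\sum_{c\text{ child of }t}M_c, \tag{4}$$

$$M_t\text{ vanishes on }\mathcal K_t, \tag{5}$$

$$\operatorname{tr}(I_t-Q_t)\le k_t, \tag{6}$$

$$M_{\rm root}=\begin{bmatrix}I&E\\E^\top&\tau^2I\end{bmatrix}. \tag{7}$$

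At a leaf, (4) says $M_t\succeq0$. Hence $0\preceq M_t\preceq M_{\rm root}$ for all $t$, and $\|E\|_2\le\tau$.

To give the program an interior, we replace each zero budget in (6) by a small number $\theta\in(0,1)$, specified later.

**Lemma 3.1.** *For $\eta\in(0,1]$, we can compute a matrix $E$, a number $\tau\le(1+\eta)\mathrm{OPT}$, a certificate for $(B,E,\tau)$ with budgets $k_t$, and a certificate for $(B^\top,E^\top,\tau)$ with budgets $k'_t$. The time is $\operatorname{poly}(n,L,\log(\kappa/\eta\theta))$.*

*Proof.* Minimizing $\tau^2$ over $E$ and the two certificates is a semidefinite program. We first bound its value.

Let $H$ be optimal, $E=B-H$ and $\tau=\mathrm{OPT}$. The column spans $\mathcal U_t$ of $I_tHI_{F_t}$ form a nested family, because $F_t\subseteq F_c$ for every child $c$. For $t$ other than the root, set

$$M_t=[\,I\ \ E\,]^\top(I_t-\Pi_{\mathcal U_t})[\,I\ \ E\,].$$

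Nestedness and $E^\top E\preceq\tau^2I$ give (4). The identity $[\,I\ \ E\,](Bx,-x)=Hx$ gives (5), and $\dim\mathcal U_t\le k_t$ gives (6). The same construction applies to $H^\top$. So the value is at most $\mathrm{OPT}^2$.

To solve the program, scale so that $\|B\|_2=1$ and add the constraint $\tau^2\le3$, which bounds all variables. As coordinates use $E$, $\tau^2$ and the increments $\Delta_t=M_t-\sum_cM_c$ at non-root clusters. Since $\mathcal K_t\subseteq\mathcal K_c$, condition (5) says exactly that $\Delta_t$ is a symmetric operator on $\mathcal K_t^\perp$. Only inequalities remain.

Put $\gamma=\theta/(2n)$, $E=B$ and $\tau^2=2$, so that $M_{\rm root}\succeq I/3$. Take $\Delta_t=\frac{\gamma}{6n(L+1)}\Pi_{\mathcal K_t^\perp}$, and at each leaf add $(1-\gamma)[\,I\ \ B\,]^\top I_t[\,I\ \ B\,]$. Do the same for $B^\top$. Every inequality then holds with slack at least $\theta/\operatorname{poly}(n,L)$. The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point within $\eta\sigma^2$ of the optimal value in the stated time. □

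## 4. Nested Rounding

We round the row and column certificates separately and then combine the results. The procedure is Algorithm 1. Its parameters are thresholds $1>\theta_0\ge\dots\ge\theta_L>0$. Put

$$\delta_h:=\sqrt{\theta_h/(1-\theta_h)},$$

and write $\theta_t,\delta_t$ for the values at the height of $t$. Zero budgets are replaced by $\theta=\theta_L$. We abbreviate $W_{(h)}=\sum_{t\in\mathcal P_h}W_t$.

> **Algorithm 1** Nested Low Rank Approximation
>
> **procedure** NESTEDLRA$(B,\theta_0,\dots,\theta_L,\eta)$
> 1. Compute $E,\tau$ and the two certificates by Lemma 3.1.
> 2. $(\{W_t\},N)\leftarrow$ ROUND(row certificate), and $H_{\rm row}\leftarrow B-N$.
> 3. $(\{W'_t\},N')\leftarrow$ ROUND(column certificate), and $H_{\rm col}\leftarrow B-N'^\top$.
> 4. Return $H=\sum_{h<g}W_{(h)}H_{\rm row}W'_{(g)}+\sum_{h\ge g}W_{(h)}H_{\rm col}W'_{(g)}$.
>
> **procedure** ROUND$(\{M_t\})$
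> 1. For each cluster $t$, children before parents:
>    - $S\leftarrow M_t-\sum_{s<t}(1-\theta_s)[\,W_s\ \ N_s\,]^\top[\,W_s\ \ N_s\,]$, with $n\times n$ blocks $S_{ij}$.
>    - Obtain $\mathcal U_t\subseteq\mathcal A_t$ from Lemma 2.2, applied to $S_{11}$ with $\beta=1-\theta_t$.
>    - $W_t\leftarrow\Pi_{\mathcal A_t}-\Pi_{\mathcal U_t}$ and $N_t\leftarrow W_tS_{11}^+S_{12}$.
> 2. Return $\{W_t\}$ and $N=\sum_tN_t$.

The next lemma is the central step. It bounds the change in the error matrix with no dependence on the size or depth of the tree.

**Lemma 4.1.** *Given a certificate for $(B,E,\tau)$ with positive budgets $k_t$, ROUND produces a nested family with $\dim\mathcal U_t<k_t/\theta_t$ and a matrix $N$ such that $B-N$ fits the family. The matrix $D=N-E$ satisfies*

$$\sum_t\delta_t^{-2}\|W_tDx\|_2^2\le\tau^2\|x\|_2^2\qquad\text{for all }x. \tag{8}$$

We defer the proof to the end of the section. A budget that was originally zero gives $\dim\mathcal U_t<\theta_L/\theta_t\le1$, so zero ranks are preserved.

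**Lemma 4.2** (Combining rows and columns)**.** *Suppose $H_{\rm row}$ fits the family with projections $W_t$, and $H_{\rm col}^\top$ fits the family with projections $W'_t$. Then the matrix $H$ of Step 4 fits the first family, and $H^\top$ fits the second.*

*Proof.* Fix $t$ of height $h$ and let $Z=\sum_{g\le h}W'_{(g)}$. Then

$$W_tHI_{F_t}=W_tH_{\rm row}(I-Z)I_{F_t}+W_tH_{\rm col}ZI_{F_t}.$$

The matrix $Z$ is block diagonal with respect to $\mathcal P_h$, so it commutes with $I_{F_t}$. The first term therefore vanishes by (3).

The matrix $ZI_{F_t}$ is the sum of $W'_s$ over the clusters $s\subseteq F_t$ of height at most $h$. For such an $s$, its ancestor $s'$ of height $h$ (possibly $s$ itself) is not a neighbor of $t$. Hence $t\subseteq F_{s'}\subseteq F_s$. Since $I_{F_s}H_{\rm col}W'_s=0$, the second term vanishes too.

For a column cluster $s$ of height $g$, put $Z'=\sum_{h<g}W_{(h)}$. Then $HW'_s=(I-Z')H_{\rm col}W'_s+Z'H_{\rm row}W'_s$, and the same two arguments give $I_{F_s}HW'_s=0$. □

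We can now state our main result.

**Theorem 4.3.** *Let $B\in\mathbb R^{n\times n}$ and a hierarchy of depth $L$ be given. With suitable parameters, Algorithm 1 runs in polynomial time and achieves either of the following.*

*(a) For arbitrary budgets and $0<\epsilon\le1$, it returns $H$ with*

$$\|B-H\|_2\le(1+\epsilon)\,\mathrm{OPT}.$$

*For every cluster $t$ of height $h$, the blocks $H[t,F_t]$ and $H[F_t,t]$ have ranks at most $\lambda_hk_t$ and $\lambda_hk'_t$, where*

$$\lambda_h=1+100\,(1+\log_2(h+1))^2/\epsilon^2 .$$

*(b) If all budgets equal $k$ and $1\le k\le r\le n$, it returns $H$ with $\operatorname{hrank}(H)\le r$ and*

$$\|B-H\|_2\le\left(1+2(\ell+1)\sqrt{\frac{k}{r+1-k}}\right)\mathrm{OPT},\qquad\ell=\lceil\log_2(L+1)\rceil .$$

*Proof.* By Lemmas 4.1 and 4.2, each rank of $H$ is zero if its budget is zero. Otherwise it is less than the budget times $1/\theta_t=1+\delta_t^{-2}$.

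Let $D=N-E$ and $D'=N'-E^\top$. Both families of projections sum to $I$, so

$$B-H=E+\sum_{h<g}W_{(h)}DW'_{(g)}+\Big(\sum_{g\le h}W'_{(g)}D'W_{(h)}\Big)^{\!\top}. \tag{9}$$

View $D$ and $D'$ as block matrices indexed by heights. The two sums are the strictly upper triangular part of $D$ and the upper triangular part of $D'$. We use two facts about them.

First, by (8), any submatrix of $D$ or $D'$ whose row heights are all at least $a$ has norm at most $\delta_a\tau$.

Second, consider a matrix with at most $2^j$ block rows and columns. By repeated halving, its strictly upper triangular part is a sum of $j$ matrices, each a direct sum of submatrices on disjoint rows and columns. So this part has at most $j$ times the norm of the matrix. With the block diagonal included, the factor is $j+1$.

For (b), take $\theta_h=k/(r+1)$ for all $h$, so that $\delta_h=\delta:=\sqrt{k/(r+1-k)}$. All ranks are less than $r+1$, and (9) gives

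$$\|B-H\|_2\le(1+(2\ell+1)\delta)\,\tau .$$

The choice $\eta=\delta/(1+(2\ell+1)\delta)$ proves the claim.

For (a), let group $j\ge0$ consist of the at most $2^j$ heights with $\lfloor\log_2(h+1)\rfloor=j$. On this group set $\delta_h=\delta/(j+1)$, where $\delta=\epsilon/10$. Then $1+\delta_h^{-2}\le\lambda_h$, which gives the rank bounds.

Split each triangular sum in (9) into two parts. The blocks whose row and column lie in the same group form a direct sum over $j$, of norm at most

$$\max_j\,(j+1)\cdot\frac{\delta\tau}{j+1}=\delta\tau .$$

The remaining blocks with rows in group $j$ form a single submatrix, of norm at most $\delta\tau/(j+1)$. Stacking these submatrices gives norm at most

$$\delta\tau\Big(\sum_{j\ge0}(j+1)^{-2}\Big)^{1/2}<1.3\,\delta\tau .$$

Therefore $\|B-H\|_2\le(1+5\delta)\tau=(1+\epsilon/2)\tau$. Taking $\eta=\epsilon/3$ finishes the proof. □

In a balanced tree most clusters are near the leaves, so the growth of $\lambda_h$ costs only a constant factor in storage.

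**Corollary 4.4.** *Let all budgets equal $k\ge1$. Suppose that leaves have size $O(k)$ and that clusters of equal height have sizes within a constant factor. Suppose also that every non-leaf cluster has between $2$ and $O(1)$ children, and every cluster has $O(1)$ neighbors. Then in polynomial time we can compute $H$ with $\|B-H\|_2\le(1+\epsilon)\mathrm{OPT}$ that is stored with $O(nk/\epsilon^2)$ numbers and applied to a vector in $O(nk/\epsilon^2)$ operations.*

*Proof.* Let $b=k/\epsilon^2$. If $n\le b$, return $B$. Otherwise delete all levels below the first one that contains a cluster of size at least $b$. This does not increase OPT, and the new leaves have size $\Theta(b)$.

Apply Theorem 4.3(a). There are $O(n/(2^hb))$ clusters at height $h$, with subspaces of dimension $r_h=O(b\log^2(h+2))$. We use the usual $\mathcal H^2$ representation, which stores:

- the leaf bases and the blocks between neighboring leaves;
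- each higher basis, in the coordinates of its children's bases;
- the coefficient matrix of $H[t,s]$ for each pair of non-neighbors $t,s$ whose parents are neighbors.

The first item takes $O(nb)$ numbers, and the other two take $O(r_h^2)$ per cluster of height $h$. The total is

$$O\Big(nb\sum_h2^{-h}\log^4(h+2)\Big)=O(nb).$$

An upward and a downward pass compute $Hx$, using each stored number once. □

*Proof of Lemma 4.1.* Write $R_s=[\,W_s\ \ N_s\,]$. We prove by induction from the leaves that

$$\sum_{s\le t}(1-\theta_s)R_s^\top R_s\preceq M_t. \tag{10}$$

Fix $t$. By (10) for the children and by (4), the matrix $S$ formed at $t$ is positive semidefinite. Its upper left block is

$$S_{11}=Q_t-\sum_{s<t}(1-\theta_s)W_s .$$

We have $\Pi_{\mathcal A_t}+\sum_{s<t}W_s=I_t$, and $\theta_s\ge\theta_t$ for $s<t$. Hence

$$S_{11}-(1-\theta_t)\Pi_{\mathcal A_t}\ \succeq\ Q_t-(1-\theta_t)I_t\ =\ \theta_tI_t-(I_t-Q_t). \tag{11}$$

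The right side does not involve any earlier choice of the algorithm.

By (5), $Q_t$ is supported on $t\times t$, and $M_t\preceq M_{\rm root}$ gives $Q_t\preceq I$. Thus $I_t-Q_t\succeq0$. By (6), fewer than $k_t/\theta_t$ of its eigenvalues exceed $\theta_t$. The left side of (11) therefore has fewer than $k_t/\theta_t$ negative eigenvalues. At the root it has none, since $Q_{\rm root}=I$.

Lemma 2.2 now gives $\mathcal U_t$ of the claimed dimension, with

$$(1-\theta_t)W_t\preceq S_{11}.$$

In particular, the range of $W_t$ lies in that of $S_{11}$, so $R_t=W_tS_{11}^+[\,S_{11}\ \ S_{12}\,]$. Therefore

$$(1-\theta_t)R_t^\top R_t\preceq[\,S_{11}\ \ S_{12}\,]^\top S_{11}^+[\,S_{11}\ \ S_{12}\,]\preceq S.$$

The last step holds because the Schur complement of $S_{11}$ in $S$ is positive semidefinite. This proves (10).

The $W_t$ are mutually orthogonal, so $W_tN=N_t$. For $x\in\mathbb R^{F_t}$, (5) and (10) force $R_t(Bx,-x)=0$, that is, $W_t(B-N)x=0$. So $B-N$ fits the family.

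It remains to prove (8). Fix $x$ and put

$$d_t=W_tDx,\qquad y=\sum_t\frac{1-\theta_t}{\theta_t}\,d_t,\qquad v=(y-Ex,\ x).$$

Then $R_tv=W_ty+d_t=d_t/\theta_t$. By (7),

$$v^\top M_{\rm root}v=\|y\|_2^2-\|Ex\|_2^2+\tau^2\|x\|_2^2 .$$

Evaluating (10) at the root on $v$ gives

$$\sum_t\left(\frac{1-\theta_t}{\theta_t^2}-\frac{(1-\theta_t)^2}{\theta_t^2}\right)\|d_t\|_2^2\le\tau^2\|x\|_2^2 .$$

The coefficient equals $(1-\theta_t)/\theta_t=\delta_t^{-2}$. □

## 5. Time-Varying Systems

Split $[n]$ into $T$ consecutive *steps* $J_1,\dots,J_T$. The lower and upper *Hankel blocks* of $H$ are $H[>i,\le i]$ and $H[\le i,>i]$, where the inequalities refer to steps. We say that $H$ has *order $(k,k')$* if these have ranks at most $k$ and $k'$ for every $i$.

These are the quasiseparable matrices. Those of order $(k,0)$ are exactly the input-output maps of causal time-varying linear systems with at most $k$ states (Dewilde and van der Veen, 1998).

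This is a special case of Section 3. Take

$$\mathcal P_h=\{J_1\cup\dots\cup J_{h+1},\ J_{h+2},\dots,J_T\},\qquad 0\le h<T,$$

with each cluster its own only neighbor. Give the first cluster of each level row budget $k'$ and column budget $k$, and give the other clusters budget $n$.

The depth is now $T-1$, so Theorem 4.3(a) multiplies the order by $O(\log^2(T+1)/\epsilon^2)$. To remove $T$, we follow the rounding with the trace norm relaxation of Fazel et al. (2001). For a strictly block lower triangular $Z$, let

$$\nu(Z):=\max_i\|Z[>i,\le i]\|_{\rm tr},$$

where $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

**Lemma 5.1.** *For a strictly block lower triangular $Z$ and an integer $q\ge1$, we can compute in $\operatorname{poly}(n,q)$ time a matrix $\widehat Z$ of order $(9q^4,0)$ with $\|Z-\widehat Z\|_2\le41\,\nu(Z)/q$.*

For scalar time-invariant systems, a statement of this kind, with a better rate, follows from the rational approximation theorems of Pekarskii (1987). We prove Lemma 5.1 at the end of the section.

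**Theorem 5.2.** *Let OPT be the distance from $B$ to the matrices of order $(k,k')$, and let $0<\epsilon\le1$. In polynomial time we can compute $H$ of order $(R(k),R(k'))$ with $\|B-H\|_2\le(1+\epsilon)\mathrm{OPT}$, where*

$$R(k)=O\big(\min\{k\log^2(T+1)/\epsilon^2,\ (k/\epsilon)^4\}\big).$$

*In particular, $H$ is causal when $k'=0$.*

*Proof.* The first bound is Theorem 4.3(a). For the second, suppose we know $\rho\in[\mathrm{OPT},2\,\mathrm{OPT}]$. One of the values $2^j\sigma$ with $0\le j\le\lceil\log_2\kappa\rceil$ qualifies, so we may try them all and keep the best output.

Run Steps 1–3 of NESTEDLRA with all $\theta_h=1/2$ and $\eta=1$. By Lemma 4.1, both $H_{\rm row}$ and $H_{\rm col}$ are within $2\tau\le4\rho$ of $B$. Let $H_0$ be the strictly lower part of $H_{\rm col}$ plus the strictly upper part of $H_{\rm row}$. It has order $(2k,2k')$.

Let $H^*$ be optimal. Each lower Hankel block of $H^*-H_0$ is a block of $H^*-H_{\rm col}$, so it has rank at most $3k$ and norm at most $5\rho$. Its trace norm is therefore at most $15k\rho$. Likewise, the upper Hankel blocks have trace norm at most $15k'\rho$.

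Now minimize $\|B-H_0-Z\|_2$ over all $Z$ whose Hankel blocks obey these trace norm bounds. This convex program has value at most OPT. After we omit any triangle whose bound is zero, $Z=0$ is an interior point, and we solve the program to additive accuracy $\epsilon\sigma/3$.

Apply Lemma 5.1 to the strictly lower part of $Z$, with $q=O(k/\epsilon)$ large enough that the error is at most $\epsilon\rho/6$. Treat the transpose of the strictly upper part in the same way, with $q=O(k'/\epsilon)$. A part that is zero is left alone. The sum of the two results, the block diagonal of $Z$, and $H_0$ has the stated order and error. □

The reduced model need not be time-invariant, even if $B$ is.

We need two lemmas before proving Lemma 5.1. The first refines, for time-varying systems, the classical bound on the norm by twice the sum of the Hankel singular values (Glover, 1984).

**Lemma 5.3.** *Let $Z$ be strictly block lower triangular with $\nu(Z)\le\nu$. Then $\|Z\|_2\le2\nu$. For each integer $m\ge1$ we can compute block diagonal orthogonal projections $P,P'$, of rank at most $m$ in each step, with*

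$$\|Z(I-P)\|_2\le2\nu/\sqrt m,\qquad\|(I-P')Z\|_2\le2\nu/\sqrt m .$$

*Proof.* Suppose $X,Y\succeq0$ have trace at most $\nu$ and $X^2=Y^2+bb^\top$ for a matrix $b$. The square root is operator monotone, so $\Delta=X-Y\succeq0$. The identity $bb^\top=X\Delta+\Delta Y$ then gives

$$\operatorname{range}(b)\subseteq\operatorname{range}(\Delta),\qquad\operatorname{tr}(b^\top\Delta^+b)\le2\nu,\qquad bb^\top\preceq2\nu\Delta, \tag{12}$$

where the third statement follows from the first two.

For a matrix $\Gamma$, define

$$e(\Gamma,x)=x^\top(\Gamma^\top\Gamma)^{1/2}x=(\Gamma x)^\top\big((\Gamma\Gamma^\top)^{1/2}\big)^+(\Gamma x).$$

Let $\Gamma_i=Z[>i,\le i]$ and $\Gamma'_i=Z[>i,<i]$. Fix $x$, and put $e_i=e(\Gamma_i,x_{\le i})$ and $e'_i=e(\Gamma'_i,x_{<i})$. Note that $e_0=e_T=0$.

Apply (12) to $\Gamma_i\Gamma_i^\top=\Gamma'_i\Gamma_i'^\top+bb^\top$ with $b=Z[>i,i]$. For $u$ and $w$ in the ranges of $Y$ and $\Delta$, we have the standard inequality

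$$(u+w)^\top(Y+\Delta)^+(u+w)\le u^\top Y^+u+w^\top\Delta^+w .$$

With $u=\Gamma'_ix_{<i}$ and $w=bx_i$, it gives

$$e_i\le e'_i+x_i^\top G_ix_i,\qquad G_i:=b^\top\Delta^+b,\qquad\operatorname{tr}G_i\le2\nu .$$

Next apply (12) to $\Gamma_{i-1}^\top\Gamma_{i-1}=\Gamma_i'^\top\Gamma'_i+bb^\top$ with $b=Z[i,<i]^\top$. This gives

$$\|(Zx)_i\|_2^2\le2\nu(e_{i-1}-e'_i).$$

Combining the two inequalities and summing over $i$, we get $Z^\top Z\preceq2\nu\bigoplus_iG_i$. Hence $\|Z\|_2\le2\nu$, and we may let $P$ project onto the top $m$ eigenvectors of each $G_i$. To get $P'$, apply the argument to $Z^\top$ with time reversed. □

The second lemma is the known central solution of the Nehari problem. We include the short derivation.

**Lemma 5.4.** *Suppose the upper Hankel blocks of $X$ have norm less than $1$ and rank at most $R$. We can compute $E$ with the same strictly block upper triangular part as $X$, with $\|E\|_2<1$, and with lower Hankel blocks of rank at most $R$.*

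*Proof.* We use the following completion theorem (Dym and Gohberg, 1981; Grone et al., 1984). Suppose a partial symmetric matrix is specified on a block band, and all its fully specified principal submatrices are positive definite. Then it has a positive definite completion whose inverse vanishes outside the band, computable by successive Schur complements.

The partial matrix $\Sigma=\begin{bmatrix}I&E^\top\\E&I\end{bmatrix}$, with only the strictly upper part of $E$ specified, is a block band. Its maximal specified principal submatrices are $\begin{bmatrix}I&\Gamma^\top\\\Gamma&I\end{bmatrix}$ for the upper Hankel blocks $\Gamma$, and these are positive definite. So the completion exists, and $\|E\|_2<1$.

At any cut, write $E=\begin{bmatrix}E_{11}&\Gamma\\E_{21}&E_{22}\end{bmatrix}$. The inverse of $\Sigma$ vanishes at the position of $E_{21}$. Hence the Schur complement of $\begin{bmatrix}I&\Gamma^\top\\\Gamma&I\end{bmatrix}$ in $\Sigma$ is block diagonal. This says that

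$$E_{21}=-E_{22}\Gamma^\top(I-\Gamma\Gamma^\top)^{-1}E_{11},$$

which has rank at most $R$. □

*Proof of Lemma 5.1.* Scale so that $\nu(Z)=1$.

**Partitions.** We build partitions $\mathcal J_0,\dots,\mathcal J_q$ of the steps into intervals, each refining the previous one, such that

$$\nu(Z[J,J])\le1-g/q\qquad\text{for }J\in\mathcal J_g .$$

The partition $\mathcal J_0$ has one interval. We split each $J\in\mathcal J_g$, greedily from the left, into maximal intervals $K_1,K_2,\dots$ that satisfy the bound for $g+1$. This is possible because a single step has $\nu=0$.

The diagonal blocks of $Z$ on $\mathcal J_q$ vanish, so

$$Z=\sum_{g=0}^{q-1}(X_g+Y_g).$$

Here, within each $J\in\mathcal J_g$, the matrix $X_g$ holds the blocks $Z[K_a,K_b]$ with $a-b\in\{1,2\}$, and $Y_g$ holds those with $a-b\ge3$.

**Near blocks.** Each block of $X_g$ has trace norm at most $1$. Truncate each to rank $q^2$, and call the result $\widehat X_g$. The blocks lie on two block diagonals, so $\|X_g-\widehat X_g\|_2\le2/q^2$. Any Hankel block meets at most five of them, so $\widehat X_g$ has order $(5q^2,0)$.

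**Far blocks.** By maximality, the restriction of $Z$ to $K_a\cup K_{a+1}$ has a Hankel block of trace norm greater than $1-(g+1)/q$. The Hankel block of $Z[J,J]$ at the same cut contains both this block and $Z[K_{>a+1},K_{<a}]$, on disjoint rows and columns. The trace norm is superadditive over such submatrices, so

$$\|Z[K_{>a+1},K_{<a}]\|_{\rm tr}\le1/q .$$

Regard the intervals of $\mathcal J_{g+1}$ as steps. Each Hankel block of $Y_g$ is then a sum of at most three submatrices of blocks of this form, so $\nu(Y_g)\le3/q$.

Lemma 5.3 gives $\|Y_g\|_2\le6/q$. It also gives projections $P_{g+1},P'_{g+1}$, of rank at most $q^2$ on each interval of $\mathcal J_{g+1}$, with

$$\|Y_g(I-P_{g+1})\|_2\le6/q^2,\qquad\|(I-P'_{g+1})Y_g\|_2\le6/q^2 .$$

Set $P_0=P'_0=0$. For $g=0,1,\dots$ in turn, enlarge the range of $P_{g+1}$ on each interval by the restriction of the range of $P_g$ to that interval. Do the same for $P'_{g+1}$. The bounds above still hold, and the ranks are at most $q^3$ per interval. We now have $P_g\preceq P_{g+1}$ and $P'_g\preceq P'_{g+1}$.

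The matrix $P'_{g+1}Y_gP_{g+1}$ is within $12/q^2$ of $Y_g$. Write it as

$$(P'_{g+1}-P'_g)\,Y_g\,(P_{g+1}-P_g)+\widehat Y_g,\qquad\widehat Y_g=P'_gY_gP_{g+1}+(P'_{g+1}-P'_g)Y_gP_g .$$

For different $g$, the first terms have orthogonal row spaces and orthogonal column spaces. Their sum over all $g$ therefore has norm at most $6/q$. The matrix $\widehat Y_g$ is block diagonal on $\mathcal J_g$ with blocks of rank at most $2q^3$, so it has order $(2q^3,2q^3)$.

Thus $\widetilde Z=\sum_g(\widehat X_g+\widehat Y_g)$ has order $(7q^4,2q^4)$, and

$$\|Z-\widetilde Z\|_2\le2/q+12/q+6/q=20/q .$$

**Causality.** Since $Z$ is lower tri*angular*, the upper Hankel blocks of $\widetilde Z$ have norm at most $20/q$. After scaling, Lemma 5.4 gives $E$ with the same strictly upper part as $\widetilde Z$, with $\|E\|_2<21/q$, and with lower Hankel ranks at most $2q^4$. Then $\widehat Z=\widetilde Z-E$ has order $(9q^4,0)$ and error at most $41/q$. □

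## 6. Hardness Without Extra Rank

Finally, we show that on general hierarchies a factor $1+\epsilon$ requires extra rank. The reduction is in the spirit of that of Peeters (1996) for orthogonal representations.

**Proposition 6.1.** *There is a constant $\epsilon_0>0$ such that approximating (2) within a factor $1+\epsilon_0$ is NP-hard, even when $k=2$, $L=1$, and each cluster is its own only neighbor.*

*Proof.* We reduce from 3-coloring graphs of maximum degree four (Garey et al., 1976). We build a symmetric matrix $K$ of $3\times3$ blocks, in which every block not listed is zero.

Each vertex has a block index, and $K_{uv}=I$ for each edge $uv$. For each vertex $v$ and each pair $a<b$ in $\{1,2,3\}$, with third element $c$, add two indices $p,p'$ with

$$K_{pp}=K_{p'p'}=-e_ce_c^\top,\qquad K_{vp}=K_{vp'}=I,\qquad K_{pp'}=e_ae_b^\top .$$

Each block row has at most ten nonzero blocks, so $\|K\|_2\le10$. Let $C=(11I-K)^{1/2}$ and $B=\begin{bmatrix}0&C\\0&0\end{bmatrix}$. The leaves are the triples of the first half and the singletons of the second half.

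If $\operatorname{hrank}(H)\le2$, each triple $i$ has a unit vector $w_i\in\mathbb R^3$ orthogonal to the columns of $H[i,F_i]$. With $W=\bigoplus_iw_i$, this gives $\|B-H\|_2\ge\|W^\top C\|_2$. For any such $W$, replacing $C$ in $B$ by $(I-WW^\top)C$ attains this bound. So

$$\mathrm{OPT}^2=11-\max_W\lambda_{\min}(W^\top KW).$$

Given a proper coloring $\chi$, take $w_v=e_{\chi(v)}$. Take $w_p=w_{p'}=e_a$ if $\chi(v)\ne a$, and $w_p=w_{p'}=e_b$ otherwise. Then $W^\top KW=0$, so $\mathrm{OPT}^2\le11$.

Conversely, suppose $W^\top KW\succeq-\gamma I$. Its diagonal is nonpositive, so its $2\times2$ principal minors show that all its entries have absolute value at most $\gamma$.

First let $\gamma=0$, and suppose coordinates $a$ and $b$ of $w_v$ are both nonzero. Then $w_p$ and $w_{p'}$ are both proportional to $(w_v)_be_a-(w_v)_ae_b$, which contradicts $(w_p)_a(w_{p'})_b=0$. So $w_v$ is a signed coordinate vector.

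This argument involves only seven unit vectors. By compactness, there is an absolute constant $\gamma\in(0,1/2)$ for which every $w_v$ is within $1/10$ of a signed coordinate vector. Since $|w_u^\top w_v|\le\gamma$ on edges, these coordinates form a proper coloring.

Graphs that are not 3-colorable therefore have $\mathrm{OPT}^2\ge11+\gamma$. The gap survives rounding $C$ to rational entries. □

## References

Noah Amsel, Tyler Chen, Feyza Duman Keles, Diana Halikias, Cameron Musco, Christopher Musco, and David Persson. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937, 2025.

William Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20, 1975.

Steffen Börm. *Efficient Numerical Methods for Non-local Operators*. European Mathematical Society, 2010.

Patrick Dewilde and Alle-Jan van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

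Harry Dym and Israel Gohberg. Extensions of band matrices with band inverses. *Linear Algebra and its Applications*, 36, 1981.

Maryam Fazel, Haitham Hindi, and Stephen Boyd. A rank minimization heuristic with application to minimum order system approximation. In *American Control Conference*, 2001.

Michael Garey, David Johnson, and Larry Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

Keith Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39, 1984.

Leslie Greengard and Vladimir Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

Robert Grone, Charles Johnson, Eduardo Sá, and Henry Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58, 1984.

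Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Chirag Gupta, Praneeth Kacham, and David P. Woodruff. Fast operator norm low rank approximation inside a subspace. Manuscript.

Praneeth Kacham and David P. Woodruff. Reduced-rank regression with operator norm error. In *Conference on Learning Theory*, 2021. arXiv:2011.04564.

Daniel Kressner, Stefano Massei, and Leonardo Robol. Low-rank updates and a divide-and-conquer method for linear matrix equations. *SIAM Journal on Scientific Computing*, 41, 2019.

Stanisław Kwapień and Aleksander Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Jyh-Han Lin and Jeffrey Vitter. $\epsilon$-approximations with minimum packing constraint violation. In *Symposium on Theory of Computing*, 1992.

Michael Overton and Robert Womersley. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM Journal on Matrix Analysis and Applications*, 13, 1992.

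René Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16, 1996.

A. A. Pekarskii. Tchebycheff rational approximation in the disk, on the circle, and on a closed interval. *Matematicheskii Sbornik*, 133, 1987.

David Persson, Paul G. Beckman, Tyler Chen, Diana Halikias, and Christopher Musco. A recursive butterfly factorization with optimality guarantees. arXiv:2607.29361, 2026.

Henrik Sandberg and Anders Rantzer. Balanced truncation of linear time-varying systems. *IEEE Transactions on Automatic Control*, 49, 2004.

Stefan Sauter. Variable order panel clustering. *Computing*, 64, 2000.

Scalar $H_\infty$ rational approximation is NP-hard. arXiv:2612.46146.

Kin Cheong Sou and Anders Rantzer. On generalized matrix approximation problem in the spectral norm. *Linear Algebra and its Applications*, 436(7):2331–2341, 2012.

Jianlin Xia, Shivkumar Chandrasekaran, Ming Gu, and Xiaoye S. Li. Fast algorithms for hierarchically semiseparable matrices. *Numerical Linear Algebra with Applications*, 17, 2010.
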